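\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CReg}{\operatorname{CReg}}
\newcommand{\CPTP}{\mathsf{CPTP}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title[Bandit coherent swap regret]{Bandit Coherent Swap Regret and\\ the Value of Quantum Memory}
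\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A player in a quantum game hands a $d$-dimensional register to a referee and is told whether it won. It never sees the payoff effect $G_t$. This paper determines how well such a player can control its coherent swap regret
\[
 \CReg_T=\sup_{\Lambda\in\CPTP(d)}\sum_{t=1}^T\Tr\bigl[G_t(\Lambda(\rho_t)-\rho_t)\bigr].
\]

The answer depends on the number $B$ of rounds for which the player can store quantum information. For $T\gtrsim d^5\log^4d$ and every $B$, the minimax regret is, up to logarithmic factors,
\[
 \frac{d^2\sqrt T}{\min\{B,d^2\}^{1/4}} .
\]
It is $d^2\sqrt T$ without quantum memory and $d^{3/2}\sqrt T$ with unlimited quantum memory. The upper bound holds with high probability against adaptive payoffs, for all channels simultaneously. This settles the pathwise bandit problem left open by Sarkar, whose guarantee was a pseudo-regret bound of order $T^{2/3}$. The lower bound holds even for pseudo-regret, and it allows arbitrary adaptive quantum strategies within the storage time.

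As an application, players who see only their own payoff bits reach an $\eps$-approximate separable quantum correlated equilibrium in $\widetilde O(d^4/\eps^2)$ plays. With quantum memory, $\widetilde O(d^3/\eps^2)$ plays suffice when $\eps\le d^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

Coherent swap regret, introduced by Sarkar \cite{Sarkar}, is the amount a learner would have gained by passing every state it played through one quantum channel. When all players keep it small, their average play is close to a quantum correlated equilibrium. Sarkar's algorithm has regret $O(\sqrt{dT\log d})$, but it must be given the matrix $G_t$ after each round.

A physical referee supplies much less. It measures the register and reports one bit. For this feedback, \cite[Theorem~C.3]{Sarkar} gives the bound $O(d^{4/3}T^{2/3}(\log d)^{1/3})$ on pseudo-regret, in which the deviation is fixed before play begins. Such a bound does not certify that the realized average play is an equilibrium. A pathwise theorem is posed there as an open problem, and no lower bound is given for this feedback.

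One-bit feedback also raises a question that is absent under full information. The learner can keep a purification of the state it submits. The referee's measurement then leaves information about $G_t$ in the learner's own laboratory, where it can be stored and measured jointly with information from other rounds. We ask how much this is worth.

\subsection{The problem solved}

A learner has \emph{coherence time} $B$ if it reduces its memory to classical data at least once every $B$ rounds. Section~\ref{sec:prelim} gives the formal model. The case $B=1$ includes all conventional bandit algorithms, and $B=\infty$ imposes no restriction.

\begin{problem}[Coherent swap regret from payoff bits]
Determine
\[
 \mathfrak R_T(d,B)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \E\,\CReg_T ,
\]
where the learner has coherence time $B$ and receives only the outcome of the measurement $\{I-G_t,G_t\}$ on the register it submits.
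\end{problem}

\begin{theorem}[Minimax rate]\label{thm:main}
There are universal constants $c,C>0$ such that, for all $d\ge4$, $T\ge Cd^5\log^4d$ and $1\le B\le\infty$,
\[
 \frac{c}{\log^{9/4}d}\cdot\frac{d^2\sqrt T}{\min\{B,d^2\}^{1/4}}
 \ \le\ \mathfrak R_T(d,B)\ \le\
 C\log^4(dT)\cdot\frac{d^2\sqrt T}{\min\{B,d^2\}^{1/4}} .
\]
\end{theorem}

Classical bandit swap regret with $d$ actions is $\widetilde O(d\sqrt T)$ \cite{Ito,JLWY}. So for every $B$ the quantum problem is polynomially harder than its diagonal subproblem, and no classical embedding could prove the lower bound.

\subsection{Why memory changes the rate}

Suppose the learner submits half of the canonical purification of $\rho$ and wins. The other half is then in a state proportional to $(\sqrt\rho\,G_t\sqrt\rho)\tp$. Measuring $B\le d^2$ such registers together reduces the variance of the resulting estimate by a factor of about $\sqrt B$. The learner pays for this by holding its state fixed for $B$ rounds, but that delay does not dominate the regret when $B\le d^2$.

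Conversely, we show that no strategy collects more than about $\min\{\sqrt B,d\}$ units of Fisher information per round, summed over all entries of the payoff effect. The hard instance hides order $d$ independent matrices of size order $d$. It also forces the learner's own state to reveal which matrix is currently in use, so that a channel can exploit all of them.

\subsection{Main contributions}

\begin{enumerate}[leftmargin=2em]
\item We give an algorithm that attains the rate of Theorem~\ref{thm:main} with high probability whenever $T\ge d^2\min\{B,d^2\}$ (Theorem~\ref{thm:upper}). The fixed-point equation controls the variance of its estimates. A self-normalized matrix inequality then handles all channels at once, without a union bound over them.
\item We bound the Fisher information available to any adaptive quantum strategy with coherence time $B$ (Lemma~\ref{lem:fisher}).
\item We prove the matching lower bound (Theorem~\ref{thm:lower}). The environment uses only its own coins and earlier payoff bits, and the deviations measure in a fixed basis.
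\item We obtain decentralized convergence to separable quantum correlated equilibrium from payoff bits alone (Theorem~\ref{thm:games}).
\end{enumerate}

\subsection{Relation to prior work}

The equilibrium framework is due to Lin, Piliouras, Sim, and Varvitsiotis \cite{LPSV}. Playing a fixed point of a learned deviation goes back to \cite{BM,GGM}, and its Choi form is from \cite{Sarkar}. Payoff-based matrix learning in quantum games is studied in \cite{LMBB}. In multi-armed quantum bandits \cite{LHT} the roles are reversed: the state is unknown and the learner chooses the measurement.

The closest minimax results concern bandit PCA, which is external regret over real unit vectors with the exact payoff as feedback. Kot{\l}owski and Neu \cite{KN} used the log-determinant regularizer there. Blanchard, Ostrovskii, and Saha \cite{BOS} showed that the minimax pseudo-regret for full-rank payoffs is $\widetilde\Theta(d^{3/2}\sqrt T)$. Their adversary, like ours, adapts so that finding a few good directions does not help the learner. These papers consider neither channel deviations nor quantum memory.

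Our measurement is a Gaussian form of the unbiased tomography estimator of Pelecanos, Spilecki, Tang, and Wright \cite{PSTW}. They also observed that purification rank of order $\sqrt B$ suffices for $B$ copies. We need exponential moments for adaptively chosen, nonidentical states, and derive them directly. Chen, Li, and Liu \cite{CLL} found the $\sqrt B$ tradeoff for tomography from identical copies. In our lower bound the learner also chooses its inputs, coherently and adaptively.

Several online-learning ideas are borrowed as well. Negative terms from a barrier are used for high-probability bandit bounds in \cite{LLWZ,ZL}, and an added entropy regularizer absorbs delay in \cite{ZS}. Tree-structured adversaries for swap regret were introduced in \cite{DDFG,PR}. Our random removal of subtrees follows Peng and Rubinstein \cite{PR}. Attaching a separate hard instance to each of many labels is in the spirit of the full-information lower bound for linear swap regret in \cite{AFFLS}.

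\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot_1$, $\norm\cdot_2$, $\norm\cdot_\infty$ for the Schatten norms and $\ip XY=\Tr(XY)$ for Hermitian $X,Y$. For positive matrices of equal trace, $D(X\|Y)=\Tr X(\log X-\log Y)$. The letters $c,C$ denote positive universal constants that may change from line to line. We use data processing, strong subadditivity, and Pinsker's inequality in their standard quantum forms \cite{Watrous}.

\subsection{Choi matrices}

Channels on $\C^d$ correspond to the points of
\[
 \mathcal C=\{J\succeq0\text{ on }\C^d_{\rm out}\ot\C^d_{\rm in}:\ \Tr_{\rm out}J=I\}
\]
through $\Lambda_J(\rho)=\Tr_{\rm in}[(I\ot\rho\tp)J]$. Thus $\Tr J=d$, whereas \cite{Sarkar} normalizes the trace to one. Payoffs are linear in $J$:
\[
 \Tr[G\Lambda_J(\rho)]=\ip{G\ot\rho\tp}{J}.
\]
Every channel has a fixed state. If $J\succ0$, then every fixed state of $\Lambda_J$ is positive definite.

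\subsection{One-bit feedback and coherence time}

The \emph{history} consists of all classical data produced so far by either party. In round $t$, the environment chooses $0\preceq G_t\preceq I$ as a randomized function of the history before that round. The learner submits a register $\C^d$, possibly entangled with its memory. The environment measures $\{I-G_t,G_t\}$, discards the register, and announces the outcome $Y_t\in\{0,1\}$. The learner sees only these bits and its own records. It may apply arbitrary instruments to a finite-dimensional quantum memory of any size.

The played state $\rho_t$ is the reduced state of the submitted register, conditional on the history before round $t$. This defines $\CReg_T$. The \emph{pseudo-regret} is
\[
 \sup_\Lambda\ \E\sum_{t=1}^T\Tr[G_t(\Lambda(\rho_t)-\rho_t)]\ \le\ \E\,\CReg_T .
\]

\begin{definition}[Coherence time]
A learner has coherence time $B$ if the rounds are divided in advance into consecutive blocks of length at most $B$, and the learner carries only classical data from one block to the next.
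\end{definition}

\section{Algorithm: purified fixed-point Choi descent}

In this section and the next, fix $d\ge2$, $1\le B\le d^2$, $T\ge d^2B$ and $\delta\in(0,1)$. Put
\[
 L=10\log(dT/\delta),\qquad S=\lfloor T/B\rfloor\ge d^2,\qquad
 r=\min\bigl\{d,\,B,\,\lceil5\sqrt B+L\rceil\bigr\}.
\]

\subsection{A collective measurement}

Let $\mu$ be the law of $W=ZZ^*$, where $Z$ is a $d\times r$ matrix of independent standard complex Gaussians. On $(\C^d)^{\ot n}$, Wick's formula gives
\[
 \Omega:=\int W^{\ot n}\,\mu(dW)=\sum_{\pi\in\mathfrak S_n}r^{\operatorname{cyc}(\pi)}\pi ,
\]
where $\operatorname{cyc}$ counts cycles. This element acts on the isotypic component of a Young diagram $\lambda$ as the scalar $\prod_{(i,j)\in\lambda}(r+j-i)$ \cite{Jucys}. Its support projector $\Pi$ therefore selects the diagrams with at most $r$ rows.

The operators $\Omega$ and $\Pi$ and the pseudoinverse $\Omega^+$ are linear combinations of permutations, so they commute with every $X^{\ot n}$. Hence $\Omega^+W^{\ot n}\mu(dW)$, together with the \emph{failure} element $I-\Pi$, is a POVM. We call it the Wishart measurement. For $n=0$ it just samples $W\sim\mu$.

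\begin{lemma}[Wishart measurement]\label{lem:wishart}
Apply this measurement to $\sigma_1\ot\cdots\ot\sigma_n$. For every Hermitian $A\prec I$,
\[
 \E\bigl[\one_{\rm success}\,e^{\Tr AW}\bigr]\le\det(I-A)^{-r}\prod_{i=1}^n\Tr[\sigma_i(I-A)^{-1}].
\]
The failure probability is at most $(e^2n/(r+1)^2)^{r+1}$, and it is zero if $r\ge\min\{n,d\}$.
\end{lemma}

\begin{proof}
Let $R=(I-A)^{-1/2}$. Multiplying the density of $Z$ by $e^{\Tr AZZ^*}$ gives $\det(I-A)^{-r}$ times the density of $RZ$. Therefore
\[
 \int e^{\Tr AW}\,\Omega^+W^{\ot n}\,\mu(dW)
 =\det(I-A)^{-r}\,\Omega^+R^{\ot n}\Omega R^{\ot n}
 =\det(I-A)^{-r}\,\Pi\,(R^2)^{\ot n}.
\]
Since $\Pi(R^2)^{\ot n}\preceq(R^2)^{\ot n}$, the first claim follows.

If $r\ge\min\{n,d\}$, then $\Pi=I$. Otherwise put $k=r+1$, and let $Q_{\mathcal I}$ be the antisymmetrizer on a $k$-element set $\mathcal I$ of registers. The sum $\sum_{\mathcal I}Q_{\mathcal I}$ is central, so it is a nonnegative scalar on each irreducible representation of $\mathfrak S_n$. Suppose the diagram has at least $k$ rows. By the branching rule the ranges of the $Q_{\mathcal I}$ are nonzero, and by irreducibility they span the representation. Taking traces shows that the scalar is at least one. Thus $I-\Pi\preceq\sum_{\mathcal I}Q_{\mathcal I}$.

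On a product of pure states, the expectation of $Q_{\mathcal I}$ is a Gram determinant divided by $k!$, hence at most $1/k!$. By convexity the same holds for mixed states. The failure probability is at most $\binom nk/k!\le(e^2n/k^2)^k$.
\end{proof}

\subsection{One block of play}

To \emph{play a block} at $\rho\succ0$, the learner does the following for $B$ rounds. It prepares $\sum_i\sqrt\rho\,\ket i\ot\ket i$ and submits the first half. It keeps the second half if $Y_t=1$ and discards it otherwise. At the end of the block it applies the Wishart measurement to the kept registers. From now on $W$ denotes the transpose of the outcome.

Define the error of the block by
\[
 E=W-rI-\sum_{t\in\text{block}}K_t,\qquad K_t=\sqrt\rho\,G_t\sqrt\rho,
\]
and set $E=0$ if the measurement fails.

\begin{lemma}[Block error]\label{lem:block}
There is a universal $c_0\ge1$ with the following property. Put
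\[
 P=c_0(B\rho+rI),\qquad |A|_P^2=\Tr[P(A^*A+AA^*)].
\]
Conditional on the history before the block, failure has probability at most $e^{-L}$. Moreover, for every complex matrix $A$ and every $q\ge2$,
\[
 \bigl(\E|\Tr AE|^q\bigr)^{1/q}\le\frac q2\,|A|_P,\qquad |\E\Tr AE|\le\frac{|A|_P}{T}.
\]
\end{lemma}

\begin{proof}
Given the effects and bits of the block, the kept registers are in the product of the states $K_t\tp/\Tr K_t$. The failure bound follows from Lemma~\ref{lem:wishart}, the choice of $r$, and $e^2/25<1/e$.

Let $A$ be Hermitian with $\norm A_\infty\le1/2$. Then $-\log(I-A)\preceq A+A^2$ and $(I-A)^{-1}\preceq I+A+2A^2$. By Lemma~\ref{lem:wishart},
\[
 \E\bigl[\one_{\rm success}e^{\Tr AE}\bigr]\le e^{r\Tr A^2}\,\E\prod_tw_t,\qquad
 w_t=e^{-\Tr AK_t}\Bigl(\frac{\Tr[K_t(I-A)^{-1}]}{\Tr K_t}\Bigr)^{Y_t}.
\]
Given the past and $G_t$, the bit $Y_t$ has mean $\Tr K_t$. So $w_t$ has conditional mean
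\[
 e^{-\Tr AK_t}\bigl(1+\Tr[K_t((I-A)^{-1}-I)]\bigr)\le e^{2\Tr K_tA^2}\le e^{2\Tr\rho A^2}.
\]
Iterating over the block gives $\E[\one_{\rm success}e^{\Tr AE}]\le\exp(2B\Tr\rho A^2+r\Tr A^2)$.

Now normalize a Hermitian $A$ by $2B\Tr\rho A^2+r\Tr A^2=1$, which forces $\norm A_\infty\le1$. Then $X=\Tr AE$ satisfies
\[
 \E e^{\lambda X}\le e^{\lambda^2}+e^{-L}\qquad(|\lambda|\le1/2).
\]
Taking $\lambda=\pm1/2$ gives $(\E|X|^q)^{1/q}\le Cq$. Taking $\lambda=\pm e^{-L/2}$ and using $e^x\ge1+x$ gives $|\E X|\le3e^{-L/2}\le1/T$. Finally, write a complex $A$ as $A_1+iA_2$ with $A_1,A_2$ Hermitian, so that $A^*A+AA^*=2(A_1^2+A_2^2)$. Both claims follow when $c_0$ is large enough.
\end{proof}

\subsection{The update}

For $J\in\mathcal C$ with $J\succ0$, a fixed state $\rho$ of $\Lambda_J$, and $P$ as above, define
\begin{gather*}
 F=\rho^{-1/2}\ot(\rho\tp)^{1/2},\qquad N=FJF,\\
 N_0=\Tr_{\rm out}N,\qquad N_1=\Tr_{\rm out}\bigl[(\sqrt P\ot I)N(\sqrt P\ot I)\bigr],\\
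 \Gamma=F\,(P\ot N_0+I\ot N_1)\,F .
\end{gather*}
The matrix $\Gamma\succeq0$ is known to the learner and will bound the variance of its estimate. The parameters are
\[
 v=2c_0d(B+rd),\quad b=2L\sqrt v,\quad
 \alpha=\frac d{b\sqrt S},\quad \eta=\frac\alpha{8L},\quad \nu=\sqrt{\frac d{BT}} .
\]
Note that $v=2d\Tr P$ and $\alpha b\le1$. Let $D_\psi$ be the Bregman divergence of
\[
 \psi(J)=-\frac1\eta\log\det J+\frac1\nu\Tr(J\log J),
\]
and let $\mathcal C'=\{J\in\mathcal C:J\succeq I/(dT)\}$.

\medskip
\noindent\textbf{Purified fixed-point Choi descent.}
Start from $J_1=I/d$ and $V_0=I$. For $s=1,\dots,S$:
\begin{enumerate}[leftmargin=2em]
\item Choose a fixed state $\rho_s$ of $\Lambda_{J_s}$, and form the corresponding $\Gamma_s$.
\item Set $V_s=J_s^{-1/2}f(J_s^{1/2}V_{s-1}J_s^{1/2})J_s^{-1/2}$, where $f(x)=\max\{x,1\}$.
\item Play a block at $\rho_s$, obtaining $W_s$.
\item Form the estimate and the bonus
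\[
 \widehat A_s=\rho_s^{-1/2}(W_s-rI)\rho_s^{-1/2}\ot\rho_s\tp,\qquad
 \beta_s=\alpha\Gamma_s+\frac{V_s-V_{s-1}}{8\eta}.
\]
\item Update $J_{s+1}=\arg\max_{J\in\mathcal C'}\{\ip{\widehat A_s+\beta_s}{J}-D_\psi(J,J_s)\}$.
\end{enumerate}
In the fewer than $B$ remaining rounds, play $I/d$.
\medskip

The true gain of block $s$ is $A_s=\sum_{t\in\text{block }s}G_t\ot\rho_s\tp$. The estimation error is
\[
 \Xi_s:=\widehat A_s-A_s=F_s(E_s\ot I)F_s .
\]
After a failed measurement the learner may do anything. We analyze the process that instead continues with $\widehat A_s=A_s$, in keeping with the convention $E_s=0$. The two processes agree except with probability $Te^{-L}$.

The matrix $V_s$ is known before block $s$, and it dominates both $V_{s-1}$ and $J_s^{-1}$. Also, $J_s^{1/2}(V_s-V_{s-1})J_s^{1/2}$ has eigenvalues $(1-x)_+\le1$, where $x$ runs over the eigenvalues of $J_s^{1/2}V_{s-1}J_s^{1/2}$. In particular $V_s-V_{s-1}\preceq J_s^{-1}\preceq dT\,I$, so $V_S\preceq2dT^2I$. Since $(1-x)_+\le\log(f(x)/x)$, telescoping gives
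\begin{equation}\label{eq:envelope}
 \sum_{s=1}^S\ip{J_s}{V_s-V_{s-1}}\le\log\det V_S\le d^2L .
\end{equation}

\section{A pathwise Choi-body mirror analysis}

Write $\E_s$ for expectation conditional on the history before block $s$, and put $\xi_s=J_s^{1/2}\Xi_sJ_s^{1/2}$. The Variance Collapse Lemma of \cite{Sarkar} uses trace preservation, which fixes the input marginal of $J$. The next lemma uses the fixed-point equation, which fixes the output marginal of $N$. This is what cancels the large factors $\rho_s^{-1/2}$ in the estimate.

\begin{lemma}[Fixed-point variance bound]\label{lem:variance}
For every $s$,
\[
 \E_s[\Xi_sJ_s\Xi_s]\preceq\Gamma_s,\qquad \ip{J_s}{\Gamma_s}\le v,\qquad
 \norm{\E_s\xi_s}_2\le\frac{\sqrt v}T,\qquad \ip{\Xi_s}{J_s}=\Tr E_s .
\]
The conditional probability of $\norm{\xi_s}_2>b$ is at most $e^{-L}$.
\end{lemma}

\begin{proof}
Drop the index $s$. Let $\widetilde E=\sqrt PZ+Z^*\sqrt P$, where $Z$ is now a $d\times d$ standard complex Gaussian matrix. Define $\widetilde\Xi$ and $\widetilde\xi$ by replacing $E$ with $\widetilde E$. From $\E[ZXZ^*]=\E[Z^*XZ]=(\Tr X)I$ and $\E[ZXZ]=0$ we get
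\[
 \E\bigl[(\widetilde E\ot I)N(\widetilde E\ot I)\bigr]=P\ot N_0+I\ot N_1,
 \qquad\text{so}\qquad \E[\widetilde\Xi J\widetilde\Xi]=\Gamma .
\]
Also $\E|\Tr A\widetilde E|^2=|A|_P^2$ for every $A$. For any vector $u$, the quantity $u^*\Xi J\Xi u=\norm{J^{1/2}\Xi u}^2$ is a sum of terms of the form $|\Tr AE|^2$. Lemma~\ref{lem:block} with $q=2$ therefore gives $\E[\Xi J\Xi]\preceq\Gamma$.

Because $\rho$ is a fixed state,
\[
 \Tr_{\rm in}N=\rho^{-1/2}\Lambda_J(\rho)\rho^{-1/2}=I .
\]
Hence $\ip\Xi J=\Tr[(E\ot I)N]=\Tr E$. For the same reason $\Tr N_0=d$ and $\Tr N_1=\Tr P$, so
\[
 \ip J\Gamma=2\Tr(N_0N_1)\le2\Tr N_0\,\Tr N_1=v .
\]

Write the entries of $\xi$ as $\Tr(A^{ij}E)$. Then $\sum_{ij}|A^{ij}|_P^2=\E\norm{\widetilde\xi}_2^2=\ip J\Gamma\le v$. The bound on $\E\xi$ follows entry by entry from Lemma~\ref{lem:block}. The triangle inequality for $(q/2)$-th moments gives $(\E\norm\xi_2^q)^{1/q}\le q\sqrt v/2$. Markov's inequality with $q=L$ gives the tail bound.
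\end{proof}

We next bound the accumulated error in the semidefinite order. The scale against which it is measured is the random matrix $V_S$, so we need to control the effect of changing that scale. For Hermitian $M$ and $V\succ0$, put
\[
 \Phi(M,V)=\Tr\exp(V^{-1/2}MV^{-1/2}).
\]

\begin{lemma}[Change of scale]\label{lem:scale}
If $0\prec V\preceq V'$, then $\Phi(M,V')\le\Phi(M,V)+\log\det V'-\log\det V$.
\end{lemma}

\begin{proof}
Let $V(u)=V+u(V'-V)$. Put $X=V(u)^{-1/2}MV(u)^{-1/2}$ and $Q=V(u)^{-1/2}(V'-V)V(u)^{-1/2}\succeq0$. Since $\Phi(M,V(u))=\Tr\exp(V(u)^{-1}M)$ and $-xe^x\le1$ for all real $x$,
\[
 \frac d{du}\Phi(M,V(u))=-\Tr(QXe^X)\le\Tr Q=\frac d{du}\log\det V(u).
\]
Integrate over $u\in[0,1]$.
\end{proof}

\begin{lemma}[Self-normalized error bound]\label{lem:selfnorm}
Except with probability $(T+6d^2L)e^{-L}$, we have $\norm{\xi_s}_2\le b$ for all $s$, and
\begin{equation}\label{eq:optimism}
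 \sum_{s=1}^SA_s\preceq\sum_{s=1}^S(\widehat A_s+\beta_s)+\frac I{8\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E_s$ be the event $\norm{\xi_s}_2\le b$, and define
\[
 M_s=-\sum_{u\le s}(\alpha\Xi_u+\alpha^2\Gamma_u),\quad
 X_s=-\alpha V_s^{-1/2}\Xi_sV_s^{-1/2},\quad
 Q_s=\alpha^2V_s^{-1/2}\Gamma_sV_s^{-1/2}.
\]
Since $V_s^{-1}\preceq J_s$, the matrix $V_s^{-1/2}J_s^{-1/2}$ is a contraction. Thus $\norm{X_s}_\infty\le\alpha b\le1$ on $\mathcal E_s$. Lemma~\ref{lem:variance} also gives $\E_sX_s\preceq I/T$ and $\E_sX_s^2\preceq Q_s$. The polynomial $1+x+x^2$ is positive everywhere and dominates $e^x$ on $[-1,1]$. Therefore
\[
 \E_s[\one_{\mathcal E_s}e^{X_s}]\preceq I+I/T+Q_s .
\]

Lieb's theorem \cite{Lieb} says that $Y\mapsto\Tr\exp(H+\log Y)$ is concave on positive definite matrices, for any Hermitian $H$. This map is also homogeneous of degree one. As in \cite{Tropp}, Jensen's inequality and $\log Y\preceq Y-I$ give, for $H$ known before block $s$,
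\[
 \E_s\bigl[\one_{\mathcal E_s}\Tr e^{H+X_s}\bigr]
 \le\Tr\exp\bigl(H+\log\E_s[\one_{\mathcal E_s}e^{X_s}]\bigr)\le e^{1/T}\Tr e^{H+Q_s}.
\]
Take $H=V_s^{-1/2}M_{s-1}V_s^{-1/2}-Q_s$ and apply Lemma~\ref{lem:scale}:
\[
 \E_s\bigl[\one_{\mathcal E_s}\Phi(M_s,V_s)\bigr]
 \le e^{1/T}\bigl(\Phi(M_{s-1},V_{s-1})+\log\det V_s-\log\det V_{s-1}\bigr).
\]
Let $\mathcal E=\bigcap_s\mathcal E_s$. Iterating from $\Phi(0,I)=d^2$ and using \eqref{eq:envelope}, we obtain
\[
 \E[\one_{\mathcal E}\Phi(M_S,V_S)]\le e(d^2+d^2L)\le6d^2L .
\]
By Markov's inequality and Lemma~\ref{lem:variance}, outside an event of the stated probability, $\mathcal E$ holds and $M_S\preceq LV_S$. Dividing by $\alpha$ and using $L/\alpha=1/(8\eta)$ gives \eqref{eq:optimism}.
\end{proof}

\begin{theorem}[Pathwise upper bound]\label{thm:upper}
Let $d\ge2$, $1\le B\le d^2$ and $T\ge d^2B$. Purified fixed-point Choi descent has coherence time $B$. Against every environment, with probability at least $1-\delta$,
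\[
 \CReg_T\le C\log^4(dT/\delta)\,\frac{d^2\sqrt T}{B^{1/4}} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:block} with $A=I$, for which $|I|_P^2\le v$. Burkholder's martingale inequality then gives $(\E|\sum_s\Tr E_s|^q)^{1/q}\le Cq^2\sqrt{vS}$. Taking $q=L$ shows that, except with probability $e^{-L}$,
\begin{equation}\label{eq:scalar}
 \sum_s\Tr E_s\le CL^2\sqrt{vS}.
\end{equation}
Assume \eqref{eq:scalar}, the conclusions of Lemma~\ref{lem:selfnorm}, and that no measurement fails. The excluded events have total probability at most $(2T+1+6d^2L)e^{-L}\le\delta$. The rest of the argument is deterministic.

Mixing a comparator with weight $1/T$ on $J_1$ moves it into $\mathcal C'$ and costs at most one unit of payoff. The last incomplete block costs at most $B$. It thus suffices to bound $\sum_s\ip{A_s}{U-J_s}$ for $U\in\mathcal C'$. By \eqref{eq:optimism} and Lemma~\ref{lem:variance},
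\begin{equation}\label{eq:split}
 \sum_s\ip{A_s}{U-J_s}\le\sum_s\ip{\widehat A_s+\beta_s}{U-J_s}+\frac d{8\eta}+\sum_s\Tr E_s+\sum_s\ip{\beta_s}{J_s}.
\end{equation}
By \eqref{eq:envelope}, the last sum is at most $\alpha vS+d^2L/(8\eta)$.

First-order optimality of the update and the three-point identity bound the first sum on the right of \eqref{eq:split} by
\[
 D_\psi(U,J_1)+\sum_s\Bigl(\ip{A_s+\Xi_s+\beta_s}{J_{s+1}-J_s}-D_\psi(J_{s+1},J_s)\Bigr).
\]
Since $I/T\preceq dU\preceq d^2I$ and $\Tr U=d$, we have $D_\psi(U,J_1)\le d^2\log T/\eta+2d\log d/\nu$. In each summand we charge $A_s$ to the entropy part of $D_\psi$, and $\Xi_s+\beta_s$ to the log-determinant part.

\emph{The entropy part.} The matrix $A_s/B$ is an effect. The numbers $x=\ip{A_s/B}{J_{s+1}}$ and $y=\ip{A_s/B}{J_s}$ are payoffs, so they lie in $[0,1]$. Data processing under the corresponding binary measurement gives
\[
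 D(J_{s+1}\|J_s)\ge x\log(x/y)-x+y\ge(x-y)^2/2 .
\]
Hence $\ip{A_s}{J_{s+1}-J_s}-D(J_{s+1}\|J_s)/\nu\le\nu B^2/2$.

\emph{The log-determinant part.} Write $J_s^{1/2}(\Xi_s+\beta_s)J_s^{1/2}$ as
\[
 R=\xi_s+\alpha J_s^{1/2}\Gamma_sJ_s^{1/2}+\frac1{8\eta}J_s^{1/2}(V_s-V_{s-1})J_s^{1/2}.
\]
The first two terms each have Hilbert--Schmidt norm at most $b$, because $\alpha v\le b$. The third lies between $0$ and $I/(8\eta)$. As $\eta b\le1/8$, we get $\eta\norm R_\infty\le3/8$. With $X=J_s^{-1/2}J_{s+1}J_s^{-1/2}$, the quantity to be bounded is
\[
 \ip R{X-I}-\frac1\eta\bigl(\Tr X-d^2-\log\det X\bigr).
\]
Its maximum over $X\succ0$ is attained at $(I-\eta R)^{-1}$ and equals
\[
 \frac1\eta\Tr\bigl[-\log(I-\eta R)-\eta R\bigr]\le\eta\norm R_2^2
 \le6\eta b^2+\frac3{64\eta}\ip{J_s}{V_s-V_{s-1}} .
\]

Summing these bounds and using \eqref{eq:envelope} and \eqref{eq:scalar},
\begin{align*}
 \CReg_T&\le C\Bigl(\frac{d^2L}\eta+\eta b^2S+\alpha vS+L^2\sqrt{vS}+\frac{dL}\nu+\nu B^2S+B\Bigr)\\
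 &\le C\bigl(L^3d\sqrt{vS}+L\sqrt{dBT}\bigr).
\end{align*}
Because $B\le d^2$, we have $v\le CLd^2\sqrt B$ and $\sqrt{dB}\le d^2/B^{1/4}$. Together with $S\le T/B$, this proves the theorem.
\end{proof}

\begin{remark}[No entanglement is needed when $B=1$]
For $B=1$, the retained register can be measured before the other half is submitted. The learner then simply prepares a random pure state $\phi_t$ with conditional mean $\rho_t$. If regret is charged to $\phi_t$, as in \cite[Appendix~C]{Sarkar}, its expectation grows by at most $O(\sqrt{dT\log d})$. To see this, apply the signed mirror inequality \cite[Lemma~C.1]{Sarkar} to the gains $X_t=d\,G_t\ot(\phi_t-\rho_t)\tp$ on $\mathcal C/d$. For a step size $\gamma\le1/d$ and predictable iterates $U_t$, it reads
\[
 \sup_U\sum_t\ip{X_t}{U-U_t}\le\frac{2\log d}\gamma+\gamma\sum_t\ip{X_t^2}{U_t}.
\]
Here $\E\ip{X_t}{U_t}=0$ and $\ip{X_t^2}{U_t}\le2d$. Take $\gamma=\sqrt{\log d/(dT)}$.
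\end{remark}

\section{Optimal bandit coherent swap regret}

Now let $1\le B\le\infty$ be arbitrary, and put
\[
 \chi=\min\bigl\{d,\sqrt{B\log(2d)}\bigr\}.
\]
The auxiliary notation of the preceding two sections is no longer in force.

\subsection{What the payoff bits can reveal}

\begin{lemma}[Fisher information]\label{lem:fisher}
Fix a learner with coherence time $B$ and a set $\mathcal W$ of $n$ rounds. Suppose that
\[
 G_t=G_t^0(Y_1,\dots,Y_{t-1})+\one_{t\in\mathcal W}\,H
\]
for deterministic functions $G_t^0$. Let $P_H(y)$ be the probability of the bit string $y\in\{0,1\}^T$, viewed as a polynomial in the Hermitian matrix $H$. At any $H$ for which all these effects lie between $I/4$ and $3I/4$,
\[
 \sum_yP_H(y)\,\norm{\nabla_H\log P_H(y)}_2^2\le32\,n\chi .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an equivalent environment.} In round $t$, draw a fresh uniform sign $c_t$. With probability $1/2$, store the submitted register in a system $\mathsf A_t$ and announce $Y_t=(1+c_t)/2$. Otherwise put $\mathsf A_t$ in an orthogonal ``empty'' state and measure the submitted register with the effect $2G_t-I/2$. For the learner, this is the same as measuring with $G_t$.

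The stored systems are never touched again. In the final state, $c_t$ is therefore independent of $(\mathsf A_{\le t},c_{<t})$ and all classical data produced before round $t$, taken jointly.

For a Hermitian $\Delta$, let $\Delta_t$ be the observable $\Delta$ on $\mathsf A_t$, extended by zero on the empty state. Let $\mathcal X$ consist of all bits and all of the learner's classical records. Define Hermitian matrices $\Theta_t$, which are functions of $\mathcal X$, by
\[
 \Tr(\Delta\Theta_t)=\E[c_t\Delta_t\mid\mathcal X],\qquad \Theta=\sum_{t\in\mathcal W}\Theta_t .
\]
The expectation is taken in the conditional state of the stored systems and signs. Clearly $\norm{\Theta_t}_1\le1$.

The probability $P_H(y)$ is multilinear in the $T$ operators $G_t$ or $I-G_t$ selected by $y$. Let $P_{t,\Delta}(y)$ be its value when the $t$-th operator is replaced by $\Delta$. The derivative of $P_H(y)$ in direction $\Delta$ is $\sum_{t\in\mathcal W}(2y_t-1)P_{t,\Delta}(y)$. On the other hand, $\E[\one_{Y=y}\,c_t\Delta_t]=\frac14(2y_t-1)P_{t,\Delta}(y)$. Thus
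\[
 \nabla_H\log P_H(y)=4\,\E[\Theta\mid Y=y],
\]
and the Fisher information is at most $16\,\E\norm\Theta_2^2$.

\emph{Step 2: unlimited memory.} Let $(\Delta^a)$ be an orthonormal Hermitian basis, so that $\sum_a(\Delta^a)^2=dI$. Then
\[
 \E\norm\Theta_2^2\le\sum_a\E\Bigl(\sum_{t\in\mathcal W}c_t\Delta^a_t\Bigr)^2\le nd .
\]
Each cross term vanishes on averaging over its later sign.

\emph{Step 3: coherence time $B$.} Let $\mathcal W_k$ be the part of $\mathcal W$ in block $k$. Put $n_k=|\mathcal W_k|$ and $\Theta^{(k)}=\sum_{t\in\mathcal W_k}\Theta_t$. The learner is classical at the end of block $k$, and later effects depend only on the bits. So, given the records and bits up to that time, later records and bits are independent of the systems and signs already stored. Hence $\Theta^{(k)}$ is determined by the records and bits up to the end of block $k$. Its conditional mean at the start of the block is zero, by the independence of the signs. The $\Theta^{(k)}$ are thus martingale differences, and
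\begin{equation}\label{eq:blocks}
 \E\norm\Theta_2^2=\sum_k\E\norm{\Theta^{(k)}}_2^2\le\sum_kn_k\,\E\norm{\Theta^{(k)}}_\infty .
\end{equation}

Fix $k$. As a function of $\mathcal X$, choose a sign $\sigma$ and a unit vector $w$ with $\sigma\,w^*\Theta^{(k)}w=\norm{\Theta^{(k)}}_\infty$. Prepare a new system $\mathsf R$ of dimension $2d$ in the state $\ket\sigma\ket w$. Let $O_t$ be the sign observable of $\mathsf R$ times the swap of its second factor with $\mathsf A_t$, extended by zero on the empty state. Then $\norm{O_t}_\infty\le1$. Since $c_t$ has mean zero, Pinsker's inequality gives
\[
 \E\norm{\Theta^{(k)}}_\infty=\sum_{t\in\mathcal W_k}\E[c_tO_t]
 \le\sum_{t\in\mathcal W_k}\sqrt{2\,\mathrm I(c_t:\mathsf R\mathsf A_t)},
\]
where $\mathrm I$ is quantum mutual information. By data processing and the independence of $c_t$,
\[
 \mathrm I(c_t:\mathsf R\mathsf A_t)\le\mathrm I(c_t:\mathsf R\mathsf A_{\le t}c_{<t})
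 =\mathrm I(c_t:\mathsf R\mid\mathsf A_{\le t}c_{<t}).
\]
The right-hand sides are distinct terms in the chain rule for $\mathrm I(\mathsf A_1c_1\cdots\mathsf A_Tc_T:\mathsf R)$, which is at most $2\log(2d)$. The other terms are nonnegative by strong subadditivity. Cauchy--Schwarz now gives $\E\norm{\Theta^{(k)}}_\infty\le2\sqrt{n_k\log(2d)}$. By \eqref{eq:blocks}, $\E\norm\Theta_2^2\le2n\sqrt{B\log(2d)}$. Combining this with Steps 1 and 2 proves the lemma.
\end{proof}

\subsection{The hard environment}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge4$ and $T\ge Cd^5\log^4d$. For every learner with coherence time $B$ there are an environment and a channel $\Lambda$ such that
\[
 \E\sum_{t=1}^T\Tr[G_t(\Lambda(\rho_t)-\rho_t)]\ \ge\ \frac{c\,d^2}{\log^2d}\sqrt{\frac T\chi}\,.
\]
The effects depend only on the environment's own coins and earlier payoff bits. The channel measures in the computational basis and prepares a state determined by the outcome.
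\end{theorem}

\begin{proof}
\emph{Step 1: the construction.} Let $p=2^\ell$ be the largest power of two with $2p\le d$. Call $\ket0,\dots,\ket{p-1}$ the \emph{labels}, and identify their indices with binary strings of length $\ell$ in lexicographic order. Call the span of the next $p$ basis vectors the \emph{pool}, and regard it as $\ell$ qubits. Let $\mathcal H$ be the Euclidean space of traceless Hermitian matrices supported on the pool. Let $\mathcal K\subset\mathcal H$ be the unit ball of $\norm\cdot_\infty$, and let $\pi_{\mathcal K}$ be the Euclidean projection onto it.

Divide time into phases $j=0,\dots,p-1$ of $n=\lfloor T/p\rfloor$ rounds each. For a large universal constant $a\ge1$, fixed in Step 3, put
\[
 \zeta=\frac1{32a},\qquad \eps=\sqrt{\frac{p^3}{2048\,n\chi}}\le\frac1{16}.
\]

Before play, draw the following independent \emph{parameters}.
\begin{itemize}[leftmargin=2em]
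\item For each $j$, draw a centered Gaussian $X_j\in\mathcal H$ with covariance $(ap)^{-1}$ times the identity. Put $H_j=\pi_{\mathcal K}(X_j)$.
\item \emph{Mark} each binary string $u$ of length less than $\ell$ with probability $1/\ell$. Call $j$ \emph{active} unless it begins with $u1$ for some marked $u$.
\end{itemize}
The expected number of rounds in active phases is $N=n(2-1/\ell)^\ell\ge np/2$.

Outside active phases set $G_t=I/2$. In an active phase $j$ set
\[
 G_t=\frac I2+\frac{Z_t}8+\eps\,(H_j-M_t+\zeta D_j),\qquad
 D_j=\sum_{i=j}^{p-1}\Bigl(1+\frac{\zeta\,\kappa(i,j)}\ell\Bigr)\proj i .
\]
Here $\kappa(i,j)$ is the length of the longest common prefix of $i$ and $j$. The matrix $Z_t\in\mathcal H$ is a fresh uniformly random nonidentity Pauli operator on the pool, with a random sign. The matrix $M_t$ starts at zero in each phase and is updated by
\[
 M_{t+1}=\pi_{\mathcal K}\bigl(M_t+Y_tZ_t/\sqrt n\bigr).
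\]
All effects lie between $I/4$ and $3I/4$.

For random variables $z_t$, write $\av(z_t)=N^{-1}\E\sum_{t\text{ active}}z_t$. In such expressions $j$ is the phase containing $t$, and the expectation includes the parameters.

\emph{Step 2: the learner earns almost nothing from the pool.} The update of $M_t$ is projected gradient ascent \cite{Zinkevich}. Since $\norm{H_j}_2^2\le p$ and $\norm{Z_t}_2^2=p$, its regret bound gives $\sum_t\ip{Y_tZ_t}{H_j-M_t}\le p\sqrt n$ in each active phase. The nonidentity Paulis divided by $\sqrt p$ form an orthonormal basis of $\mathcal H$. So the conditional mean of the $t$-th summand is $\frac p{8(p^2-1)}\ip{\rho_t}{H_j-M_t}$. Consequently
\begin{equation}\label{eq:pool}
 \av\bigl(\ip{\rho_t}{H_j-M_t}\bigr)\le8p^2/\sqrt n .
\end{equation}

\emph{Step 3: the hidden matrix remains profitable.} Put $g_t=\ip{H_j}{H_j-M_t}/p$. We claim that
\begin{equation}\label{eq:hidden}
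 \av(g_t)\ge\frac1{2a}.
\end{equation}
Condition on the marks, on all $Z_t$, and on the $X_i$ with $i\ne j$, where $j$ is active. Each $M_t$ is then a function $M_t(y)$ of the bits alone. Lemma~\ref{lem:fisher} applies with $\mathcal W$ equal to phase $j$ and $H=\eps H_j$.

Let $f_y(X)=P_{\eps\pi_{\mathcal K}(X)}(y)$. Since $\pi_{\mathcal K}$ is $1$-Lipschitz, the lemma and Cauchy--Schwarz give $\sum_y\norm{\nabla f_y}_2\le\eps\sqrt{32n\chi}=p^{3/2}/8$ almost everywhere. Gaussian integration by parts and $\norm{M_t}_2\le\sqrt p$ then yield
\[
 \E\ip{X_j}{M_t}=\frac1{ap}\sum_y\ip{M_t(y)}{\E\nabla f_y(X_j)}\le\frac p{8a}.
\]
Also $\E\norm{X_j}_2^2=(p^2-1)/(ap)\ge3p/(4a)$.

If $\norm{X_j}_\infty\le1$, then $g_t=\ip{X_j}{X_j-M_t}/p$. Otherwise the two sides differ by at most $4\norm{X_j}_\infty^4$. The standard norm bound for a Gaussian Hermitian matrix gives $\E\norm{X_j}_\infty^4\le C/a^2$. Hence $\E g_t\ge5/(8a)-C/a^2$. Fixing $a$ large enough proves \eqref{eq:hidden}.

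\emph{Step 4: three deviations.} Consider channels that measure in the computational basis, prepare a state $\sigma_i$ on label $i$, and prepare a state $\sigma_*$ on every other outcome. Let $R$ be the supremum, over parameter values and such channels, of the expected gain from deviating. Put
\[
 \theta=\frac R{\eps N}+\frac{8p^2}{\sqrt n}.
\]
Let $\Lambda$ be any such channel, chosen as a function of the parameters. The term $I/2$ in $G_t$ contributes nothing to its gain, and $Z_t/8$ contributes nothing in expectation. Averaging over the parameters and using \eqref{eq:pool},
\begin{equation}\label{eq:test}
 \av\Bigl(\ip{\Lambda(\rho_t)}{H_j-M_t+\zeta D_j}-\zeta\ip{\rho_t}{D_j}\Bigr)\le\theta .
\end{equation}
Suppose, for a contradiction, that $\theta\le\zeta^3/\ell^2$. Let $x_t$ be the weight of $\rho_t$ on the current label $j$. Let $h_t$ be its weight on labels $i>j$, and put $o_t=1-x_t-h_t$. The first two deviations show that the learner mostly plays the current label. The third exploits this.

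(i) \emph{Prepare the last label $\ket{p-1}$ on every outcome.} The first inner product in \eqref{eq:test} is then at least $\zeta$. Also $\ip{\rho_t}{D_j}\le(1+\zeta)(1-o_t)\le1+\zeta-o_t$. Thus $\zeta(\av(o_t)-\zeta)\le\theta$, and so $\av(o_t)\le2\zeta$.

In the other two deviations, $\sigma_*$ is maximally mixed on the pool. It contributes zero to the first inner product in \eqref{eq:test}.

(ii) \emph{Send label $i$ to the largest active label $\varphi(i)\le i$.} This label exists because $0$ is always active. Consider an active phase $j$. If $i<j$, then $D_j$ vanishes on both $i$ and $\varphi(i)$. If $i\ge j$, then $j\le\varphi(i)\le i$, so $\kappa(\varphi(i),j)\ge\kappa(i,j)$. Hence no label loses value.

Now let $i>j$, and let $u$ be their longest common prefix. Then $j$ begins with $u0$ and $i$ begins with $u1$. If $u$ is marked, then $\varphi(i)$ begins with $u0$, so $\kappa(\varphi(i),j)\ge\kappa(i,j)+1$. The mark on $u$ affects only phases after $j$. It is therefore independent of the activity of $j$ and of the play during phase $j$, taken jointly. It follows from \eqref{eq:test} that $(\zeta^2/\ell^2)\av(h_t)\le\theta$, and so $\av(h_t)\le\zeta$.

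(iii) \emph{Send label $i$ to $\sigma_i=(I_{\rm pool}+H_i)/p$.} This is a state because $H_i\in\mathcal K$. Its value in \eqref{eq:test} is $\ip{H_i}{H_j-M_t}/p$, which lies in $[-2,2]$ and equals $g_t$ when $i=j$. The expression averaged in \eqref{eq:test} is therefore at least
\[
 x_tg_t-2(1-x_t)-2\zeta\ \ge\ g_t-4(1-x_t)-2\zeta .
\]
By (i) and (ii), $\av(1-x_t)\le3\zeta$. By \eqref{eq:hidden}, $\av(g_t)\ge16\zeta$. We get $\theta\ge2\zeta$, a contradiction.

Hence $\theta>\zeta^3/\ell^2$. When the constant in $T\ge Cd^5\log^4d$ is large enough, $8p^2/\sqrt n\le\zeta^3/(2\ell^2)$. Therefore
\[
 R\ge\frac{\zeta^3\eps N}{2\ell^2}\ge\frac{c\,p^{5/2}}{\ell^2}\sqrt{\frac n\chi}
 \ge\frac{c\,d^2}{\log^2d}\sqrt{\frac T\chi}.
\]
Fix parameter values and a channel whose expected gain is at least $R/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Theorem~\ref{thm:upper} with block length $\min\{B,d^2\}$ and $\delta=1/T$, and use $\CReg_T\le T$ on the exceptional event. For the lower bound, apply Theorem~\ref{thm:lower} and use $\chi\le\sqrt{\min\{B,d^2\}\log(2d)}$.
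\end{proof}

\section{Learning separable quantum correlated equilibria from payoff bits}

Suppose each of $k$ players submits a register $\C^d$. The referee performs a fixed joint measurement with outcomes in $\{0,1\}^k$ and tells player $i$ only the $i$-th bit. Let $U_i$ be the effect for this bit to equal one. As in \cite{LPSV,Sarkar}, a separable state $\omega$ is an $\eps$-approximate separable quantum correlated equilibrium if no player $i$ can raise $\Tr(U_i\omega)$ by more than $\eps$ with a local channel.

\begin{theorem}[Decentralized learning]\label{thm:games}
Let all players run purified fixed-point Choi descent with the same block length $B\le d^2$, horizon $T\ge d^2B$, and confidence parameter $\delta/k$. With probability at least $1-\delta$, the state $T^{-1}\sum_t\rho_{1,t}\ot\cdots\ot\rho_{k,t}$ is an $\eps$-approximate separable quantum correlated equilibrium with
\[
 \eps\le C\log^4(kdT/\delta)\,\frac{d^2}{B^{1/4}\sqrt T}.
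\]
\end{theorem}

\begin{proof}
The referee's measurement may entangle the registers retained by different players. However, the blocks are synchronized, so all players are classical at the start of each block. Condition on their joint history at that time.

During the block, the other players submit fresh registers whose reduced states are fixed. Trace out their retained registers and ignore their bits. Player $i$ then faces the constant effect $G_i$ defined by $\Tr(G_i\sigma)=\Tr[U_i(\sigma\ot\rho_{-i})]$, where $\rho_{-i}$ is the product of the other players' states. So Lemma~\ref{lem:block} holds for each player, conditional on the joint history.

The proof of Theorem~\ref{thm:upper} uses no other probabilistic property of the environment. Its bound therefore holds for all players simultaneously with probability at least $1-\delta$. By linearity, the largest gain available to player $i$ at the average state is its coherent swap regret divided by $T$.
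\end{proof}

Taking $B=1$ gives $\widetilde O(d^4/\eps^2)$ plays. Taking $B=d^2$ gives $\widetilde O(d^3/\eps^2)$ plays when $\eps\le d^{-1/2}$.

\section{Scope and future directions}

The guarantees count plays of the game. As in \cite{Sarkar}, each update solves a convex program over the Choi body and computes a fixed state. The algorithm retains at most $B$ registers of dimension $d$. We do not analyze the gate complexity of its measurement.

The bounds match up to logarithms for $T\gtrsim d^5\log^4d$. Shorter horizons and the exact logarithmic factors are not determined here. The hard environment reacts to earlier payoff bits, and we do not know whether the full dependence on $B$ persists for payoff sequences fixed in advance. Finally, Theorem~\ref{thm:lower} is a lower bound on regret. It does not rule out faster methods for finding an equilibrium of a fixed game.

\section{Conclusion}

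One payoff bit per round suffices for $\sqrt T$ regret against all quantum channels, on the realized path of play. The dependence on dimension is set by the learner's quantum memory. It falls from $d^2$ to $d^{3/2}$ as the coherence time grows from one round to $d^2$ rounds, and longer storage gains at most logarithmic factors.

\end{document}
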